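\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Forward Stability and Dimensionality of Vector Embeddings: a Square-Root Law and Its Bias-Variance Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Johnson--Lindenstrauss lemma, $O(\log n)$ dimensions suffice to preserve all pairwise inner products of $n$ unit vectors to a fixed accuracy. We ask how many are needed if the embedding procedure must also be forward stable, meaning that its Pairwise Inner Product (PIP) matrix depends continuously on the input. We prove that the answer is $\sqrt n$, up to logarithmic factors. If the coordinates themselves must be continuous, the answer is exactly $n$. For procedures with separate word and context vectors and accuracy $\eps$, it is $\min\{n,\sqrt n/\eps\}$ up to a factor $O(\sqrt{\log n})$. The lower bound comes from a bias-variance trade-off that holds for all procedures. Below the threshold, a $k$-dimensional procedure with small bias has worst-case variance of order at least $1/k$, however small the noise in the data. It is then no more reproducible than a random projection. Above the threshold, the variance can be zero. The lower bound is topological, and the upper bound combines boosting with Gaussian isoperimetry.
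\end{abstract}

\section{Introduction}

A vector embedding represents $n$ tokens by vectors in $\R^k$. \citet{yin2018} argued that an embedding matters only up to unitary transformations, and so should be judged by its matrix of pairwise inner products, the PIP matrix (see also \citealp{yinshen2018}). That work asked how the dimensionality $k$ should be chosen, and whether embedding procedures are forward stable in the PIP sense. It treated the first question by perturbation analysis of the truncated SVD, and the second by experiments. Other empirical studies found that embeddings change noticeably under small changes of the corpus \citep{antoniak2018,wendlandt2018}, and that the downstream instability decreases as the embedding gets larger \citep{leszczynski2020}.

Such findings concern particular algorithms, and a better algorithm might be accurate, stable and low-dimensional at once. Indeed, the Johnson--Lindenstrauss lemma provides an accurate embedding of dimensionality $O(\log n)$ for every input. What it does not provide is a way to choose these embeddings consistently as the input varies. We answer three questions about all possible procedures:
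\begin{enumerate}
\item How many dimensions does an accurate and forward stable procedure need?
\item Does unitary-invariance change the answer?
\item With fewer dimensions, how much must two runs of a procedure disagree?
\end{enumerate}
For a fixed accuracy, the first two answers are as follows. The first row of the table is classical.
\begin{center}
\begin{tabular}{|l|c|}
\hline
Stability requirement & Smallest dimensionality\\
\hline
None & $\Theta(\log n)$\\
Continuous PIP matrix & $\sqrt n$, up to logarithmic factors\\
Continuous coordinates & $n$\\
\hline
\end{tabular}
\end{center}
For the third, we show that below the threshold the optimal variance of the inner products is $\Theta(1/k)$.

Section \ref{sec:background} reviews earlier work and the classical tools we use. Section \ref{sec:main} states the main theorem and settles the case of coordinates. Section \ref{sec:lower} proves the bias-variance trade-off, which gives the lower bounds. Section \ref{sec:upper} constructs forward stable procedures, and Section \ref{sec:consequences} draws consequences for noisy training and for discontinuous algorithms. The lemmas are proved in the appendix.

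\subsection{Definitions and Notations}

Throughout, $n\ge3$, logarithms are natural, and $C$ is an absolute constant that may change from line to line. We write $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, and $\|A\|_F$, $\|A\|_2$ for the Frobenius and operator norms.

\begin{itemize}
\item Oracle PIP Matrix. The input is the matrix $M=EE^T$ of cosine similarities of an oracle embedding $E$ with unit rows. The possible inputs form the compact convex set
\[\K=\{M\in\R^{n\times n}: M\succeq0,\ M_{ii}=1\text{ for all }i\}.\]

\item Embedding Procedure. A procedure of dimensionality $k$ assigns to each $M\in\K$ a matrix $\hat E(M)\in\R^{n\times k}$. Its PIP matrix is $F(M)=\hat E(M)\hat E(M)^T$. Thus $F$ can be any map from $\K$ to the positive semidefinite matrices of rank at most $k$.

\item Two-sided Procedure. Like skip-gram and GloVe, a two-sided procedure outputs word vectors and context vectors in $\R^k$, and $F(M)$ is the matrix of word-context inner products. Now $F(M)$ can be any matrix of rank at most $k$.

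\item Accuracy. A procedure is $\eps$-accurate if $\|F(M)-M\|_{\max}\le\eps$ for all $M\in\K$.

\item Bias and Variance. In a randomized procedure, $F(M)$ is a random matrix with finite second moments, whose mean $\bar F(M)$ is continuous in $M$. Its bias and variance are
\[\sup_{M\in\K}\|\bar F(M)-M\|_{\max}\qquad\text{and}\qquad \sup_{M\in\K}\max_{i,j}\Var F_{ij}(M).\]
The randomness may come from the data or from the algorithm. For bounded outputs trained on noisy data, continuity of the mean is automatic (Section \ref{sec:noise}). Two independent runs satisfy $\E(F_{ij}-F'_{ij})^2=2\Var F_{ij}$.
\end{itemize}

The PIP loss of \citet{yin2018} uses the Frobenius norm. We use the largest entry, as the Johnson--Lindenstrauss lemma does, because similarity tests depend on the few pairs of tokens that are related. For a vocabulary made of many small, mutually orthogonal groups of synonyms, even the zero embedding has small mean squared error per pair.

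\section{Dimension Reduction and Stability}\label{sec:background}

\subsection{Earlier Work}

Without stability the problem is well understood. Dimensionality $O(\eps^{-2}\log n)$ suffices \citep{jl1984}. Lower bounds and refinements are due to \citet{alon2003}, \citet{larsen2017}, \citet{alonklartag2017} and \citet{jain2026}. These results treat one input at a time. Perturbation bounds such as that of \citet{davis1970} do compare nearby inputs, but only for spectral truncation and in terms of a spectral gap.

Known topological limits on dimension reduction \citep{landweber2016,lui2018} concern a single continuous map defined on a whole region of the ambient space. Our procedures embed only $n$ points, and may treat every input differently. Closer to our setting are the manifold widths of \citet{devore1989} and their Lipschitz version by \citet{cohen2022}, which count the real parameters in a stable code. Counting parameters cannot give our lower bound, because $\K$ has a continuous code with only polylogarithmically many numbers per token (see the proof of Lemma \ref{lem:compress}). The obstruction comes from having to represent the similarities as inner products. To our knowledge, neither a super-logarithmic lower bound nor a sublinear upper bound was known for forward stable procedures of fixed accuracy.

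Several ideas in the proofs are borrowed. Lemma \ref{lem:bu} is a Borsuk--Ulam statement of the type introduced by \citet{rattray1954}, and its case $r=1$ is essentially the Vandermonde computation of \citet{blagojevic2012}. Coding a subset of Hilbert space by projecting a net is due to \citet{cohen2022}. The reweighting in Lemma \ref{lem:compress} is boosting \citep{freund1997}, which is also behind sample compression schemes \citep{moran2016}. Lemma \ref{lem:net} is known \citep{alonklartag2017}, and we prove it with the sign sketches of \citet{charikar2002}.

\subsection{Classical Tools}

Besides the Borsuk--Ulam theorem and a standard fact about vector bundles, stated where they are used, we need the following.
\begin{enumerate}
\item[(T1)] \citep{jl1984} Let $x_1,\dots,x_n\in\R^n$ have norm at most $2$, let $0<\eps\le1$, and let $G$ be an $n\times\ell$ standard Gaussian matrix with $\ell\ge C\eps^{-2}\log n$. With probability at least $3/4$, $|x_i^T(GG^T/\ell-I)x_j|\le\eps$ for all $i,j$. Also, for any $J\ge2$ points of a Euclidean space there is a linear map $\Gamma$ into $\R^d$, $d\le C\log J$, with $\|x\|\le\|\Gamma x\|\le2\|x\|$ for all differences $x$ of the points.
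\item[(T2)] (Gaussian isoperimetry; see \citealp{ledoux2001}) If a closed set has standard Gaussian measure at least $1/2$, then a standard Gaussian vector is at distance more than $t$ from it with probability at most $\frac12e^{-t^2/2}$.
\item[(T3)] \citep{kashin1977,garnaev1984} For $1\le\ell\le n$ there is an $\ell$-dimensional subspace $L\subseteq\R^n$ such that $\min_{y\in L}\|x-y\|_\infty\le C\|x\|_2\sqrt{\log(en/\ell)/\ell}$ for all $x\in\R^n$.
\item[(T4)] If $f:\R\to\R$ is $1$-Lipschitz and $A,B$ are symmetric, then $\|f(A)-f(B)\|_F\le\|A-B\|_F$.
\end{enumerate}

\section{Forward Stability: the Square-Root Law}\label{sec:main}

\begin{definition}[Forward stability]
A procedure is \emph{forward stable} if $F$ is continuous on $\K$. It is \emph{coordinate stable} if $\hat E$ is continuous on $\K$.
\end{definition}

Continuity is the weakest form of forward stability, so the lower bounds hold for every quantitative form as well. The procedures we construct are Lipschitz, and we bound their Lipschitz constants.

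\begin{definition}[Stable dimensionalities]
Let $k_{\rm PIP}$, $k_{\rm two}$ and $k_{\rm coord}$ be the smallest dimensionalities of an $\eps$-accurate procedure that is, respectively, forward stable, two-sided and forward stable, and coordinate stable. Put
\[\kappa=\kappa(n,\eps)=\min\{n,\sqrt n/\eps\}.\]
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
For $0<\eps\le1/2$,
\begin{enumerate}
\item $\frac3{20}\kappa\le k_{\rm PIP}\le C\sqrt n\,\eps^{-7/2}\log^3n$;
\item $\frac3{40}\kappa\le k_{\rm two}\le C\kappa\sqrt{\log n}$;
\item $k_{\rm coord}=n$.
\end{enumerate}
Moreover, for every $\eps<1$ we have $k_{\rm coord}=n$ and $k_{\rm PIP}\ge\lfloor(\sqrt{8n+1}-1)/2\rfloor$.
\end{theorem}

For example, with $n=10^5$ tokens, no forward stable procedure with fewer than $446$ dimensions has worst-case error smaller than that of the zero embedding.

\subsection{Test Matrices}

All the lower bounds use one family of inputs. Let $V\subseteq\R^s$ be a subspace of dimension $r$, with orthonormal basis $U\in\R^{s\times r}$ and projection $P=UU^T$. For $\eta>0$ let $W$ be the diagonal matrix with entries $w_i=P_{ii}+\eta$, and set
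\[M_\eta(V)=W^{-1/2}(P+\eta I)W^{-1/2}.\]
This matrix is positive definite with unit diagonal. It is continuous in $V$ and does not depend on the basis $U$. Furthermore
\begin{equation}\label{eq:test}
\tr W=r+s\eta,\qquad U^TW^{1/2}M_\eta(V)W^{1/2}U=(1+\eta)I_r.
\end{equation}
Since $U$ has orthonormal columns, every matrix $A$ satisfies
\begin{equation}\label{eq:contract}
\|U^TW^{1/2}AW^{1/2}U\|_F^2\le\sum_{i,j}w_iw_jA_{ij}^2\le(\tr W)^2\|A\|_{\max}^2.
\end{equation}

\subsection{Unitary-invariance Is Necessary}

\begin{proof}[Proof that $k_{\rm coord}=n$ for $\eps<1$]
The procedure $\hat E(M)=M^{1/2}$ is continuous and exact, so $k_{\rm coord}\le n$. Conversely, let $\hat E$ be continuous and $\eps$-accurate. For a unit vector $u\in\R^n$ take $V=\R u$, and define
\[a(u)=\hat E\big(M_\eta(V)\big)^TW^{1/2}u\in\R^k.\]
This map is continuous and odd. By \eqref{eq:test} and \eqref{eq:contract}, $\|a(u)\|^2\ge1+\eta-\eps(1+n\eta)$, which is positive for small $\eta$. By the Borsuk--Ulam theorem, a continuous odd map $S^{n-1}\to\R^k$ with $k<n$ has a zero. Hence $k\ge n$.
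\end{proof}

This argument fails for PIP matrices, which forget the sign of $a(u)$. The next section uses many groups of tokens, since the relative signs between groups do appear in the PIP matrix.

\section{Topology of the PIP Matrix: a Bias-Variance Trade-off for All Procedures}\label{sec:lower}

Consider first the case $r=1$. Split the vocabulary into $m$ mutually orthogonal groups, each described by a line $\R u_g$. An accurate procedure represents group $g$ by a nonzero vector $a_g$, defined as above. The inner product $\langle a_g,a_h\rangle$ is determined by the PIP matrix, and it changes sign when $u_g$ or $u_h$ does. If group $g$ has $g$ tokens, the lines have $\binom m2$ degrees of freedom in total. We will see that this is enough to make all $\binom m2$ inner products vanish together. At that input the embedding contains $m$ orthogonal vectors, so $k\ge m\approx\sqrt{2n}$.

To obtain the right dependence on $\eps$, we replace the lines by subspaces of dimension $r\approx\eps^{-2}$. Let $\mathcal G$ be the space of tuples $V=(V_1,\dots,V_m)$ in which $V_g$ is an $r$-dimensional subspace of $\R^{gr}$. Write $U_g$ for an orthonormal basis of $V_g$.

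\begin{lemma}\label{lem:bu}
Let $A_{gh}:\mathcal G\to\R^{gr\times hr}$ be continuous for $1\le g<h\le m$. Then there is $V\in\mathcal G$ such that $U_g^TA_{gh}(V)U_h=0$ for all $g<h$.
\end{lemma}

\begin{theorem}[Bias-variance trade-off]\label{thm:tradeoff}
Let $r,m$ be positive integers with $rm(m+1)/2\le n$. For $M\in\K$ let $F(M)$ be a random symmetric matrix of rank at most $k$. Suppose that its mean is continuous, its bias is at most $\eps$, and its variance is $\nu$.
\begin{enumerate}
\item If $\nu=0$, then $k\ge m\,(r-\lfloor\eps^2r^2\rfloor)$.
\item If $\eps\sqrt r\le1$, then
\[\nu\ge\frac{(1-\eps\sqrt r)^2}{k}-\frac{(1+\eps\sqrt r)^2}{rm}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
Choose disjoint groups of tokens of sizes $r,2r,\dots,mr$, and fix $\eta>0$. For $V\in\mathcal G$ let $M(V)\in\K$ be block diagonal, with block $M_\eta(V_g)$ on group $g$ and an identity block on the unused tokens. Let $W_g$ be the diagonal matrix belonging to $V_g$, and let $F^{gh}$ be the block of $F(M(V))$ between groups $g$ and $h$.

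Apply Lemma \ref{lem:bu} to the continuous maps $A_{gh}=W_g^{1/2}\bar F^{gh}W_h^{1/2}$, and fix the resulting $V$. Define a random $rm\times rm$ matrix $B$ by its blocks
\[B^{gh}=U_g^TW_g^{1/2}F^{gh}W_h^{1/2}U_h.\]
It is symmetric and has rank at most $k$. By the choice of $V$, its mean $\bar B$ is block diagonal. By \eqref{eq:test} and \eqref{eq:contract},
\begin{equation}\label{eq:block}
\|\bar B^{gg}-(1+\eta)I_r\|_F\le\eps(r+n\eta)=:\Delta.
\end{equation}

If $\nu=0$, then $B=\bar B$ almost surely. A block with a kernel of dimension $q$ is at Frobenius distance at least $\sqrt q$ from $(1+\eta)I_r$, so $q\le\lfloor\Delta^2\rfloor$. Hence $k\ge m(r-\lfloor\Delta^2\rfloor)$. Letting $\eta\downarrow0$ proves part 1.

For part 2, inequality \eqref{eq:block} gives
\[\tr\bar B\ge m(r-\sqrt r\Delta),\qquad\|\bar B\|_F^2\le m\big((1+\eta)\sqrt r+\Delta\big)^2.\]
Apply the first inequality in \eqref{eq:contract} to $F-\bar F$, with $U=\bigoplus U_g$ and $W=\bigoplus W_g$. Taking expectations,
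\[\E\|B-\bar B\|_F^2\le\nu\,(rm+n\eta)^2.\]
A symmetric matrix of rank at most $k$ satisfies $(\tr B)^2\le k\|B\|_F^2$. Therefore
\[(\tr\bar B)^2\le\E(\tr B)^2\le k\big(\|\bar B\|_F^2+\E\|B-\bar B\|_F^2\big).\]
Insert the three bounds and let $\eta\downarrow0$:
\[(rm)^2(1-\eps\sqrt r)^2\le k\big(rm(1+\eps\sqrt r)^2+\nu(rm)^2\big).\]
Dividing by $k(rm)^2$ proves part 2.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $0<\eps\le1/2$. An $\eps$-accurate forward stable procedure has $k\ge3\kappa/20$. A randomized procedure with bias at most $\eps$ and $k\le\kappa/90$ has variance at least $1/(8k)$. For two-sided procedures, both statements hold with $k$ replaced by $2k$.
\end{corollary}

\begin{proof}
Take $r=\min\{n,\lfloor1/(4\eps^2)\rfloor\}$. Then $\eps\sqrt r\le1/2$ and $r\ge\min\{n,1/(8\eps^2)\}$. Let $m\ge1$ be the largest integer with $rm(m+1)/2\le n$. Then $n<r(m+1)(m+2)/2\le3rm^2$, so $rm\ge\sqrt{nr/3}\ge\kappa/5$.

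Part 1 of Theorem \ref{thm:tradeoff} gives $k\ge\frac34rm\ge3\kappa/20$. Part 2 gives $\nu\ge\frac1{4k}-\frac{45}{4\kappa}$, which is at least $\frac1{8k}$ when $k\le\kappa/90$. For a two-sided procedure use $(F+F^T)/2$, which has rank at most $2k$ and no larger bias or variance.
\end{proof}

This proves the lower bounds in parts 1 and 2 of Theorem \ref{thm:main}. The bound $k_{\rm PIP}\ge\lfloor(\sqrt{8n+1}-1)/2\rfloor$ for $\eps<1$ is part 1 of Theorem \ref{thm:tradeoff} with $r=1$.

\section{Forward Stable Procedures: Matching the Square Root}\label{sec:upper}

The obvious candidates fail. The truncated SVD is discontinuous where eigenvalues cross. A fixed projection $\hat E=M^{1/2}G$ is continuous, but it is coordinate stable and therefore cannot be accurate unless $k\ge n$. We start with the two-sided case, which is simpler.

\subsection{Word and Context Vectors}

\begin{theorem}\label{thm:two}
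For $0<\eps\le1/2$ there is an $\eps$-accurate two-sided procedure of dimensionality at most $C\sqrt{n\log n}/\eps$, such that
\[\|F(M)-F(M')\|_F\le\frac{3\sqrt n}{\eps}\|M-M'\|_F.\]
\end{theorem}

\begin{proof}
Let $\tau=\eps\sqrt{n/\log n}$, and write $M=(M-\tau I)_++R$, where $(\cdot)_+$ acts on eigenvalues. Since $\tr M=n$, the first term has rank at most $n/\tau$. Since $0\preceq R\preceq M$ and $R^2\preceq\tau R$, each row $x$ of $R$ has $\|x\|_\infty\le1$ and $\|x\|_2^2\le\tau$. By (T3) there is a fixed subspace $L$, of dimension at most $C\tau\eps^{-2}\log n$, that contains for each such $x$ a vector $y^*$ with $\|y^*-x\|_\infty\le\eps$.

Put $\varphi(z)=\sum_j(|z_j|-\eps)_+^2$ and $\mu=\eps^2/(4n)$, and define
\[y(x)=\arg\min_{y\in L}\ \varphi(y-x)+\mu\|y\|_2^2.\]
The objective at $y^*$ is at most $\eps^2$, so $\|y(x)-x\|_\infty\le2\eps$. Let $F(M)$ be $(M-\tau I)_+$ plus the matrix obtained by applying $y$ to each row of $R$. Its error is at most $2\eps$, and its rank is at most $n/\tau+\dim L\le C\sqrt{n\log n}/\eps$.

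For two inputs to $y$, let $\Delta x$, $\Delta y$, $\Delta g$ be the differences of $x$, $y(x)$ and $g=\nabla\varphi(y(x)-x)$. The optimality conditions give $\langle\Delta g,\Delta y\rangle=-2\mu\|\Delta y\|^2$. The gradient $\nabla\varphi$ applies a nondecreasing $2$-Lipschitz function to each coordinate, so $\langle\Delta g,\Delta y-\Delta x\rangle\ge\frac12\|\Delta g\|^2$. Hence
\[2\mu\|\Delta y\|^2\le-\langle\Delta g,\Delta x\rangle-\tfrac12\|\Delta g\|^2\le\tfrac12\|\Delta x\|^2.\]
Thus $y$ is $(\sqrt n/\eps)$-Lipschitz, and by (T4) $F$ is $(1+\sqrt n/\eps)$-Lipschitz. Replacing $\eps$ by $\eps/2$ finishes the proof.
\end{proof}

Given $L$, this procedure needs one eigendecomposition and $n$ convex quadratic programs. Together with the trivial bound $k_{\rm two}\le n$, it proves part 2 of Theorem \ref{thm:main}.

\subsection{A Single Set of Vectors}

A PIP matrix must be positive semidefinite, so its rows can no longer be approximated separately. We work in two stages. The first moves $M$ continuously into a subset of $\K$ that has a small net even at a very fine scale.

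\begin{lemma}[Continuous compression]\label{lem:compress}
Let $1/n\le\eps\le1/2$ and $1\le b\le\log n$. There is a map $\Psi:\K\to\K$ such that, in the norm $\|\cdot\|_{\max}$,
\begin{enumerate}
\item $\|\Psi(M)-M\|_{\max}\le2\eps$ for all $M\in\K$;
\item $\Psi$ is Lipschitz with constant $n^{C\log n/(b\eps)}$;
\item $\Psi(\K)$ is covered by at most $e^D$ balls of radius $\eps^2/n^2$ centered in $\K$, where $D=Ce^{4b}n\eps^{-6}\log^6n$.
\end{enumerate}
\end{lemma}

The second stage embeds such a subset. Each point of the net has a good random projection, but interpolating between unrelated projections would add up their ranks. We use Gaussian isoperimetry to choose all the good projections close to one common matrix. A mixture of them is then a single projection plus a positive semidefinite remainder of small trace, and the remainder can be thresholded to low rank.

\begin{theorem}[Shared projection]\label{thm:shared}
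Let $0<\eps\le1/2$ and $D\ge1$. Suppose that $\mathcal S\subseteq\K$ is covered by at most $e^D$ balls of $\|\cdot\|_{\max}$-radius $\eps^2/n^2$ centered in $\K$. Then there is a map $\Phi$ from $\mathcal S$ to the positive semidefinite matrices, Lipschitz with constant $(nD/\eps)^C$, such that
\[\|\Phi(S)-S\|_{\max}\le16\eps,\qquad\operatorname{rank}\Phi(S)\le C\big(\sqrt{D/\eps}+\eps^{-2}\log n\big).\]
\end{theorem}

Both stages interpolate with the same weights. Write $\pi(x)_u=e^{x_u}/\sum_{u'}e^{x_{u'}}$ for the softmax of a vector $x$.

\begin{lemma}[Soft nearest neighbors]\label{lem:soft}
The softmax satisfies
\[\|\pi(x)-\pi(x')\|_1\le2\|x-x'\|_\infty,\qquad\big\|\sqrt{\pi(x)}-\sqrt{\pi(x')}\big\|_2\le\tfrac12\|x-x'\|_\infty.\]
Given at most $e^D$ points $z_u$ of a normed space and a scale $\delta>0$, define probability weights by $w_u(z)\propto\exp(-D\|z-z_u\|/\delta)$. Then $z\mapsto w(z)$ is $(2D/\delta)$-Lipschitz into $\ell_1$, and
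\[\sum_uw_u(z)\|z-z_u\|\le\min_u\|z-z_u\|+\delta.\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:shared}]
Let $S_u$ be the centers of the balls, let $\gamma=\eps^2/n^2$, and let $\ell=\lceil\sqrt{D/\eps}+C\eps^{-2}\log n\rceil$. Put $X_u=(S_u+\eps I)^{1/2}$, a matrix whose rows have norm at most $\sqrt2$. Define the closed sets
\[\mathcal A_u=\big\{G\in\R^{n\times\ell}:\ \|X_u(GG^T/\ell-I)X_u\|_{\max}\le\eps,\ \ \|G\|_F^2\le4n\ell\big\}.\]
By (T1) and Markov's inequality, each has Gaussian measure at least $1/2$. By (T2) with $t=\sqrt{2D}$ and a union bound, some matrix $G_*$ is within distance $t$ of all of them. So we can choose
\[G_u\in\mathcal A_u\quad\text{with}\quad\|G_u-G_*\|_F^2\le2D\quad\text{for every }u.\]

For $S\in\mathcal S$, let $w_u=w_u(S)$ be the weights of Lemma \ref{lem:soft} for the points $S_u$ at scale $\gamma$. Then $\sum_uw_u\|S-S_u\|_{\max}\le2\gamma$. Put $X=(S+\eps I)^{1/2}$ and
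\[\bar G=\sum_uw_uG_u,\qquad\Sigma=\frac1\ell\sum_uw_u(G_u-\bar G)(G_u-\bar G)^T,\]
and define the positive semidefinite matrix
\[\Phi(S)=X\Big(\frac1\ell\bar G\bar G^T+(\Sigma-\eps I)_+\Big)X.\]

\emph{Rank.} The mean minimizes the mean squared distance, so
\[\tr\Sigma\le\frac1\ell\sum_uw_u\|G_u-G_*\|_F^2\le\frac{2D}\ell.\]
Hence $\Sigma$ has at most $2D/(\ell\eps)\le2\ell$ eigenvalues above $\eps$, and $\Phi(S)$ has rank at most $3\ell$.

\emph{Accuracy.} Let $H_u=G_uG_u^T/\ell-I$, so that $\|H_u\|_2\le4n$. By (T4), $\|X-X_u\|_2\le n\|S-S_u\|_{\max}/(2\sqrt\eps)$. Therefore
\[\|XH_uX\|_{\max}\le\eps+2\sqrt2\,\|H_u\|_2\|X-X_u\|_2\le\eps+6n^2\eps^{-1/2}\|S-S_u\|_{\max}.\]
Now average over $u$. Since $\sum_uw_uH_u=\bar G\bar G^T/\ell+\Sigma-I$, we get
\[\big\|X(\bar G\bar G^T/\ell+\Sigma)X-(S+\eps I)\big\|_{\max}\le13\eps.\]
The matrix $\Sigma-(\Sigma-\eps I)_+$ has operator norm at most $\eps$, so thresholding $\Sigma$ changes each entry by at most $2\eps$. The total error against $S$ is at most $16\eps$.

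\emph{Stability.} The weights are $(2D/\gamma)$-Lipschitz into $\ell_1$, and $\|G_u/\sqrt\ell\|_F\le2\sqrt n$. With (T4), it follows that $X$, $\bar G/\sqrt\ell$ and $(\Sigma-\eps I)_+$ have norms and Lipschitz constants at most $(nD/\eps)^C$. The same then holds for $\Phi$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le1/2$ and $1\le b\le\log n$. There is an $\eps$-accurate procedure of dimensionality at most
\[Ce^{2b}\sqrt n\,\eps^{-7/2}\log^3n\]
whose PIP matrix is Lipschitz in $\|\cdot\|_{\max}$ with constant $n^{C\log n/(b\eps)}$.
\end{theorem}

\begin{proof}
If $\eps<18/n$, the stated dimensionality exceeds $n$ for a suitable $C$, and $F(M)=M$ will do. Otherwise apply Lemma \ref{lem:compress} and Theorem \ref{thm:shared} with $\eps/18$ in place of $\eps$ and $\mathcal S=\Psi(\K)$, and take $F=\Phi\circ\Psi$.
\end{proof}

The choice $b=1$ completes the proof of Theorem \ref{thm:main}. For fixed $\eps$ and $c\in(0,1)$, the choice $b=\frac c2\log n$ gives dimensionality $n^{1/2+c+o(1)}$ with a Lipschitz constant polynomial in $n$. So the exponent $1/2$ is also the threshold for polynomially conditioned procedures.

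\section{Consequences for Embedding Algorithms}\label{sec:consequences}

\subsection{Reproducibility: a Threshold in the Dimensionality}

Let $\nu^*(k)$ be the infimum of the variance over randomized procedures of dimensionality $k$ and bias at most $\eps\le1/2$.

\begin{corollary}\label{cor:phase}
If $k\le\kappa/90$, then
\[\frac1{8k}\le\nu^*(k)\le\frac2k.\]
If $k\ge C\sqrt n\,\eps^{-7/2}\log^3n$, then $\nu^*(k)=0$. For two-sided procedures, the infimum lies between $1/(16k)$ and $2/k$ when $k\le\kappa/180$, and is zero when $k\ge C\kappa\sqrt{\log n}$.
\end{corollary}

\begin{proof}
The random projection $\hat E=M^{1/2}G/\sqrt k$, with $G$ an $n\times k$ standard Gaussian matrix, is unbiased and has $\Var F_{ij}=(1+M_{ij}^2)/k$. The rest is Corollary \ref{cor:lower} and Theorem \ref{thm:main}.
\end{proof}

Thus, below the threshold, accepting a bias of $\eps$ reduces the worst-case variance of a random projection by at most a factor of $16$.

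\subsection{Noisy Training: Variance That More Data Cannot Remove}\label{sec:noise}

Consider the Gaussian case of the model of \citet{yin2018}. The algorithm sees $\tilde M=M+\sigma Z$, where $Z$ is symmetric with independent standard Gaussian entries on and above the diagonal. Take any measurable algorithm with uniformly bounded output, possibly randomized and possibly discontinuous. The law of $\tilde M$ is continuous in $M$ in total variation, so the mean PIP matrix is continuous.

Corollary \ref{cor:lower} therefore applies for every $\sigma>0$. If $k\le\kappa/90$, then either the bias exceeds $\eps$ or the variance is at least $1/(8k)$, and this bound does not improve as $\sigma\to0$. The same holds for any data whose law is continuous in $M$ in total variation. Examples are a noisy signal matrix $M^{1/(2\alpha)}$, for an exponent $\alpha>0$, and a finite corpus sampled from a model that depends continuously on $M$.

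Above the threshold, project $\tilde M$ onto $\K$ in Frobenius norm and apply Theorem \ref{thm:upper} with accuracy $\eps/2$. Both maps are Lipschitz. As $\sigma\to0$, the bias falls below $\eps$ and the variance tends to zero.

\subsection{Discontinuous Procedures: the Size of the Jumps}

\begin{corollary}\label{cor:jump}
Let $\eps\le1/4$ and $k\le\kappa/180$. For every $\eps$-accurate procedure of dimensionality $k$ and every $\gamma>0$, there are $M,M'\in\K$ with
\[\|M-M'\|_{\max}\le\gamma\qquad\text{and}\qquad\|F(M)-F(M')\|_{\max}\ge\frac1{\sqrt{2k}}.\]
\end{corollary}

\begin{proof}
Cover $\K$ by finitely many open balls of radius $\min\{\eps,\gamma/2\}$ with centers $M_u\in\K$, and take a continuous partition of unity $w_u$ subordinate to them. On input $M$, output $F(M_u)$ with probability $w_u(M)$. This randomized procedure has a continuous mean and bias at most $2\eps$. Since $\kappa(n,2\eps)\ge\kappa/2$, its variance is at least $1/(8k)$ by Corollary \ref{cor:lower}.

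Let $J$ be the largest value of $\|F(M_u)-F(M_{u'})\|_{\max}$ over centers within $\gamma$ of each other. On any input, each entry of the output lies in an interval of length $J$, so the variance is at most $J^2/4$. Hence $J^2\ge1/(2k)$.
\end{proof}

This is sharp up to a factor $O(\sqrt{\log n})$, because (T1) gives a procedure with error $O(\sqrt{\log n/k})$ once $k\ge C\log n$.

\subsection{The Johnson--Lindenstrauss Lemma Has No Continuous Version}

Suppose a rule maps each configuration of $n+1$ distinct points of $\R^n$ into $\R^k$, and preserves squared distances within a factor $1\pm\eps$, where $\eps<1/3$. Suppose also that the output distances depend continuously on the input points. Apply the rule to the origin and the rows of $M^{1/2}$, and translate the image of the origin to $0$. By polarization, this is a $3\eps$-accurate forward stable procedure on the positive definite matrices in $\K$. These are the only inputs used in Theorem \ref{thm:tradeoff}, so $k\ge\lfloor(\sqrt{8n+1}-1)/2\rfloor$.

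\section{Conclusion}

Preserving all cosine similarities of $n$ tokens takes $\log n$ dimensions. Doing so in a forward stable way takes $\sqrt n$ dimensions, up to logarithmic factors, and without unitary-invariance it takes $n$. Below $\sqrt n$, no procedure with small bias is substantially more reproducible than a random projection.

These results are worst-case over the input, and we do not claim that natural corpora lie near the hard instances. The procedure of Theorem \ref{thm:upper} uses nets of exponential size, so it is an existence result. Its Lipschitz bound is quasi-polynomial when $b=1$, and its dependence on $\eps$ does not match the lower bound. It remains open whether a single set of vectors can match the dimensionality, conditioning and efficiency of Theorem \ref{thm:two}, and whether any logarithmic factor is needed.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bu}}

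We use the following standard fact \citep{milnor1974}. Suppose a real vector bundle of rank $d$ over a closed $d$-dimensional manifold has a smooth section with exactly one zero, and this zero is transversal. Then the top Stiefel--Whitney class of the bundle is nonzero, and every continuous section has a zero.

\begin{proof}
Assume $m\ge2$, since otherwise there is nothing to prove. The space $\mathcal G$ is a product of Grassmannians, so it is a closed manifold of dimension $\sum_gr^2(g-1)=r^2\binom m2$. Consider the bundle whose fiber at $V$ is the direct sum, over $g<h$, of the spaces of bilinear forms on $V_g\times V_h$. Its rank is also $r^2\binom m2$. The forms $(x,y)\mapsto x^TA_{gh}(V)y$ are a continuous section, and we must show that it vanishes somewhere.

It suffices to exhibit one section with a single, transversal zero. Nest the spaces $\R^r\subset\R^{2r}\subset\dots\subset\R^{mr}$ along the first coordinates, and take the section given by the Euclidean inner product. It vanishes when the $V_g$ are mutually orthogonal. Since $V_1=\R^r$, induction shows that this happens exactly when each $V_h$ is spanned by the $h$-th block of $r$ coordinates. So there is one zero.

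Near this point, $V_h$ is the column span of a matrix $Y_h$ with $r\times r$ blocks $Z_{1h},\dots,Z_{h-1,h},I$ from top to bottom. The blocks $Z_{gh}$, $g<h$, are local coordinates on $\mathcal G$. Padding the $Y_h$ with zeros and using them as bases, the section has components
\[Y_g^TY_h=Z_{gh}+\sum_{f<g}Z_{fg}^TZ_{fh},\qquad g<h.\]
Its derivative at $Z=0$ is the identity, so the zero is transversal.
\end{proof}

\subsection{Proof of Lemma \ref{lem:soft}}

\begin{proof}
Move along the segment from $x$ to $x'$ with velocity $v=x'-x$. Then $\dot\pi_u=\pi_u(v_u-\bar v)$, where $\bar v=\sum_u\pi_uv_u$. So $\|\dot\pi\|_1\le2\|v\|_\infty$, and the derivative of $\sqrt\pi$ has squared norm $\frac14\sum_u\pi_u(v_u-\bar v)^2\le\frac14\|v\|_\infty^2$. Integrating gives both softmax inequalities, and the first gives the Lipschitz bound for $w$.

Write $d_u=\|z-z_u\|$ and $\beta=D/\delta$. The entropy of $w$ is at most $D$, and it equals
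\[\beta\sum_uw_ud_u+\log\sum_ue^{-\beta d_u}\ \ge\ \beta\Big(\sum_uw_ud_u-\min_ud_u\Big).\]
Dividing by $\beta$ proves the last claim.
\end{proof}

\subsection{A Net for $\K$}

\begin{lemma}\label{lem:net}
For $0<\gamma\le1$, the set $\K$ contains a $\gamma$-net in $\|\cdot\|_{\max}$ with at most $\exp(Cn\gamma^{-2}\log n)$ points.
\end{lemma}

\begin{proof}
Write $M_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i$. A uniformly random hyperplane through the origin separates $v_i$ and $v_j$ with probability $\arccos(M_{ij})/\pi$. Let $s=\lceil C\gamma^{-2}\log n\rceil$. By Hoeffding's inequality there are $s$ hyperplanes for which all separation frequencies are within $\gamma/(2\pi)$ of these probabilities. Assign to $M$ the resulting $n\times s$ table of signs. Two matrices with the same table have all angles, and hence all entries, within $\gamma$. Choosing one matrix for each table that occurs gives at most $2^{ns}$ points.
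\end{proof}

\subsection{Proof of Lemma \ref{lem:compress}}

We build a continuous code that approximates $M$ on average under given weights on the pairs of tokens. We use it for $T$ rounds, each time putting more weight on the pairs where earlier rounds were wrong.

\begin{proof}
Set
\[T=\Big\lceil\frac{2\log n}{b\eps}\Big\rceil\le\frac{3\log n}{b\eps},\qquad\delta=\frac{\eps e^{-2b}}{28}.\]

\emph{Step 1: mapping states into a Euclidean space.} A state is a tuple $z=(M,S_1,\dots,S_T)\in\K^{T+1}$. The distance between two states is the largest $\|\cdot\|_{\max}$-distance between their components. A state defines a probability distribution $p=p(z)$ on pairs $(i,j)$ and a vector $\xi(z)\in\R^{2n^2}$ by
\[p_{ij}\propto\exp\Big(b\sum_{t=1}^T|M_{ij}-(S_t)_{ij}|\Big),\qquad\xi(z)=\big(\sqrt{p_{ij}},\ \sqrt{p_{ij}}\,M_{ij}\big)_{i,j}.\]
Note that $\|\xi(z)\|\le\sqrt2$. If two states are within $\gamma$, their exponents differ by at most $2bT\gamma$. Lemma \ref{lem:soft} then gives $\|\sqrt p-\sqrt{p'}\|\le bT\gamma$, and so $\|\xi(z)-\xi(z')\|\le(2bT+1)\gamma$. Thus $\xi$ is $3bT$-Lipschitz.

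In the other direction, with products taken entrywise, $\sqrt p\,(M-M')=(\sqrt pM-\sqrt{p'}M')+(\sqrt{p'}-\sqrt p)M'$. By Cauchy--Schwarz, any two states satisfy
\begin{equation}\label{eq:decode}
\sum_{i,j}p_{ij}(z)|M_{ij}-M'_{ij}|\le2\|\xi(z)-\xi(z')\|.
\end{equation}

By Lemma \ref{lem:net}, the states have a net $\{z_u\}$ of radius $\delta/(3bT)$ with at most $e^{D_1}$ points, where
\[D_1=CTn(bT/\delta)^2\log n\le Ce^{4b}n\eps^{-5}\log^4n.\]
Let $\xi_u=\xi(z_u)$, and let $M_u$ be the first component of $z_u$. Every $\xi(z)$ is within $\delta$ of some $\xi_u$.

\emph{Step 2: encoder and decoder.} By (T1), choose a linear map $\Gamma$ into $\R^d$, $d\le CD_1$, with
\[\|\xi_u-\xi_{u'}\|\le\|\Gamma\xi_u-\Gamma\xi_{u'}\|\le2\|\xi_u-\xi_{u'}\|\quad\text{for all }u,u'.\]
Let $w$ and $w'$ be the weights of Lemma \ref{lem:soft}, with parameters $D_1$ and $\delta$, for the points $\xi_u$ and $\Gamma\xi_u$ respectively. Define
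\[\mathrm{enc}(z)=\sum_uw_u(\xi(z))\,\Gamma\xi_u\in\R^d,\qquad\mathrm{dec}(\theta)=\sum_uw'_u(\theta)M_u\in\K.\]
All values of the encoder lie in one ball of radius $6$. With $\beta=D_1/\delta\le n^C$, the encoder is $CbT\beta$-Lipschitz and the decoder is $2\beta$-Lipschitz.

Fix a state $z$. Let $\theta=\mathrm{enc}(z)$, and let $\xi_*$ be one of the $\xi_u$ within $\delta$ of $\xi(z)$. Lemma \ref{lem:soft} gives $\sum_uw_u\|\xi_u-\xi(z)\|\le2\delta$. Hence $\sum_uw_u\|\xi_u-\xi_*\|\le3\delta$, and so $\|\theta-\Gamma\xi_*\|\le6\delta$. A second use of the lemma gives $\sum_uw'_u\|\Gamma\xi_u-\theta\|\le7\delta$. Therefore
\[\sum_uw'_u\|\xi_u-\xi(z)\|\le\sum_uw'_u\|\Gamma\xi_u-\Gamma\xi_*\|+\delta\le14\delta.\]
By \eqref{eq:decode} and convexity, the matrix $S=\mathrm{dec}(\mathrm{enc}(z))$ satisfies
\begin{equation}\label{eq:weak}
\sum_{i,j}p_{ij}(z)|M_{ij}-S_{ij}|\le28\delta=\eps e^{-2b}.
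\end{equation}

\emph{Step 3: boosting.} Given $M\in\K$, define successively for $t=1,\dots,T$
\[z^{(t)}=(M,S_1,\dots,S_{t-1},M,\dots,M),\qquad\theta_t=\mathrm{enc}(z^{(t)}),\qquad S_t=\mathrm{dec}(\theta_t),\]
and set $\Psi(M)=\frac1T\sum_tS_t\in\K$. Consider the potential
\[Q_t=\sum_{i,j}\exp\Big(b\sum_{s\le t}|M_{ij}-(S_s)_{ij}|\Big),\qquad Q_0=n^2.\]
For $0\le x\le2b$ we have $e^x\le1+e^{2b}x$. So by \eqref{eq:weak},
\[\frac{Q_t}{Q_{t-1}}=\sum_{i,j}p_{ij}(z^{(t)})\,e^{b|M_{ij}-(S_t)_{ij}|}\le1+b\eps.\]
Each term of $Q_T$ is therefore at most $n^2e^{Tb\eps}$. Taking logarithms, for every pair $(i,j)$,
\[|M_{ij}-\Psi(M)_{ij}|\le\frac1T\sum_t|M_{ij}-(S_t)_{ij}|\le\frac{2\log n}{bT}+\eps\le2\eps.\]
This is claim 1. Each round applies the $n^C$-Lipschitz map $\mathrm{dec}\circ\mathrm{enc}$ to $M$ and the earlier outputs. By induction $\Psi$ is $n^{CT}$-Lipschitz, which is claim 2.

\emph{Step 4: covering the image.} The matrix $\Psi(M)=\frac1T\sum_t\mathrm{dec}(\theta_t)$ is determined by $T$ points of a ball of radius $6$ in $\R^d$. Let $\gamma=\eps^2/n^2$. That ball has a net of radius $\gamma/(2\beta)$ with at most $(1+24\beta/\gamma)^d\le n^{Cd}$ points. Rounding each $\theta_t$ to this net gives a matrix of $\K$ within $\gamma$ of $\Psi(M)$. The logarithm of the number of such matrices is at most
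\[CTd\log n\le Ce^{4b}n\eps^{-6}\log^6n,\]
which is claim 3.
\end{proof}

\end{document}
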